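# HOW FAR CAN ANCHORED INITIALIZATION GO? SHARP STABILITY–PLASTICITY LIMITS FOR REALIZABLE CONVEX TASKS IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plasticity-Anchored Initialization (PAI) starts each task from a mixture of the latest task solution and the running mean of all past solutions. Its analysis bounds sensitivity to one training sample and leaves forgetting and plasticity open. We find the limits of task-boundary initialization on both counts, in the standard model where jointly realizable convex tasks arrive in arbitrary order and training projects onto each task's solution set. Distances are scaled so that a joint solution lies within distance one of the initial model.

On every such stream, PAI's time-averaged forgetting tends to zero, and its forgetting is at most $(1+o(1))/\log T$ at some time between $2$ and $T$. In high dimension this is optimal, including the constant, among all rules that see tasks only through their solutions, even randomized rules with unlimited memory. However, PAI's total initial loss on new tasks can grow linearly in $T$.

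Let $P$ be the worst-case total initial loss and $S$ the worst-case harmonically weighted total forgetting. Every rule that averages past solutions with prescribed nonnegative weights satisfies $1/S+1/P\le1$, and PAI with a decaying mixing weight attains every finite point of this frontier. A closed-form, data-dependent weight goes past the frontier. It attains the optimal $P=1$ and the optimal $(1+o(1))/\log T$ together, using two more scalars than PAI.

## 1 INTRODUCTION

A continual learner should retain old tasks while adapting easily to new ones. One inexpensive way to influence both is to choose where training on each task begins. Anonymous (2027) propose PAI, which starts task $t$ from

$$y_t=(1-\beta)z_{t-1}+\beta x_{t-1}.$$

Here $z_{t-1}$ is the latest task endpoint and $x_{t-1}$ is the mean of all endpoints so far. They prove a uniform-stability bound no larger than the corresponding bound for warm-starting. They also report less forgetting than warm-starting and higher accuracy than an exponential moving average (EMA). Their Appendix B.5 notes that the theory does not directly bound forgetting or plasticity.

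Such bounds face a known obstacle. Under arbitrary task order, warm-starting can forget almost everything, even in noiseless linear regression (Evron et al., 2022). This leads to our question:

*With no assumption on task order, how much retention and plasticity can initialization provide?*

We answer it for jointly realizable convex tasks trained by projection. Let $F_t$ be the mean loss on earlier tasks after task $t$. We measure forgetting by the worst-case value $S$ of $\sum_tF_t/t$. We measure lack of plasticity by the worst-case total loss $P$ of the initializations on their new tasks. Worst cases range over all dimensions.

Our **main contributions** are:

- **A forgetting guarantee for PAI and a matching lower bound.** For every constant $\beta>0$, PAI has $S<\infty$ and $\min_{2\le t\le T}F_t\le(1+o(1))/\log T$. No rule that sees only task endpoints improves this rate or its constant. Warm-starting and fixed-decay EMA can forget almost everything at all late times.
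- **The exact frontier for prescribed weights.** Constant-$\beta$ PAI has $P=\infty$. The schedule $\beta_t=b/(t+b)$ has exactly $(S,P)=(1+1/b,\,1+b)$. No prescribed convex combination of past endpoints improves one of these costs without worsening the other, however many anchors it stores.
- **An adaptive weight that reaches both limits.** A closed-form choice of $\beta_t$ gives $P=1$, $S\le2$ and $\min_{2\le t\le T}F_t\le(1+o(1))/\log T$.

These guarantees aggregate over evaluation times, and they must. At a time fixed in advance, every rule that sees only endpoints can be forced to have forgetting arbitrarily close to $1/4$ or larger.

## 2 RELATED WORK

**Forgetting in Realizable Continual Learning.** The projection model comes from Evron et al. (2022) for regression and Evron et al. (2023) for separable classification. The closest result to ours is Theorem 7 of Evron et al. (2022). It uses slowly rotating tasks to make warm-starting forget $1-O(T^{-1/2})$ at time $T$.

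Vanishing forgetting has been proved for cyclic orders (Evron et al., 2022; Swartworth et al., 2023) and random orders (Evron et al., 2025; Levinstein et al., 2025; Schliserman & Koren, 2026). For arbitrary orders, regularizing with the accumulated data covariance prevents forgetting in regression, but it stores a matrix (Evron et al., 2023, Proposition 5.5). We know of no earlier guarantee of vanishing forgetting for arbitrary streams that uses a constant number of parameter vectors and no replay.

**Averaging and Anchoring.** Iterating from convex combinations of past iterates goes back to Mann (1953); see Combettes & Glaudin (2017) for convergence theory. Anchoring weights of order $1/t$ are familiar from Halpern's (1967) iteration, whose anchor is fixed. Our adaptive weight uses the ball-intersection step of geometric descent (Bubeck et al., 2015).

**Lower-Bound Techniques.** Hiding directions by a random rotation is standard in oracle complexity. Our tracking of overlaps is in the spirit of Simchowitz et al. (2018). Gaussian-kernel curves appear in a counterexample of Bauschke & Tung (2026) on Cesàro means. The new device behind our frontier is a pair of task streams linked by Hölder's inequality.

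## 3 METHODOLOGY

**Problem Setup.** Task $t$ is a closed convex set $C_t$ in a real Hilbert space, with loss $\ell_t(w)=\operatorname{dist}(w,C_t)^2$. A *stream* consists of an initial model $z_0$ and tasks $C_1,C_2,\dots$. The learner chooses an initialization $y_t$, and training returns the projection

$$z_t=\Pi_{C_t}(y_t).$$

Write $x_t=\frac1t\sum_{s=1}^tz_s$. Our $z_t$ and $x_t$ are the $z^{t+1}$ and $x^{t+1}$ of Anonymous (2027).

A stream is *linear* if every $C_t$ is an affine subspace. Gradient descent run to convergence on a realizable least-squares task performs exactly this projection. If the data matrix has norm at most one, the squared error is at most $\ell_t$, with equality when the matrix is an orthogonal projection. All our lower bounds use linear streams, so they hold for least squares.

### 3.1 Initialization Rules

An *initialization rule* chooses $y_t$ as a measurable function of $z_0,\dots,z_{t-1}$ and an independent random seed. This covers resets, Shrink & Perturb (Ash & Adams, 2020), and arbitrary transformations of stored weights. It does not cover rules that read task data.

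An *averaging rule* is the special case

$$y_t=\sum_{s=0}^{t-1}a_{ts}z_s,\qquad a_{ts}\ge0,\qquad\sum_sa_{ts}=1,$$

with weights prescribed independently of the stream. Examples are warm-starting, EMA, and PAI with a prescribed schedule:

$$y_1=z_0,\qquad y_t=(1-\beta_t)z_{t-1}+\beta_tx_{t-1}\quad(t\ge2).\tag{1}$$

### 3.2 Our Algorithm: Adaptive Anchoring

Algorithm 1 keeps PAI's two anchors and attaches one scalar to each. The scalars $c_t$ and $\hat c_t$ certify how much progress $z_t$ and $x_t$ have made toward a joint solution. The weight $\beta_t$ maximizes the certified progress of the mixture.

> **Algorithm 1: Adaptive Anchoring**
>
> Train task 1 from $y_1=z_0$. Set $x_1=z_1$ and $c_1=\hat c_1=\|z_1-z_0\|^2$. For $t=2,3,\dots$:
>
> 1. Let $\Lambda_t=\|z_{t-1}-x_{t-1}\|^2$. Choose $\beta_t\in[0,1]$ to maximize
> $$\phi_t(\beta)=(1-\beta)c_{t-1}+\beta\hat c_{t-1}+\beta(1-\beta)\Lambda_t.$$
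> 2. Train task $t$ from the initialization (1) to obtain $z_t$.
> 3. Set $c_t=\phi_t(\beta_t)+\|z_t-y_t\|^2$.
> 4. Set $\hat c_t=\frac{t-1}t\hat c_{t-1}+\frac1tc_t+\frac{t-1}{t^2}\|z_t-x_{t-1}\|^2$ and $x_t=\frac{t-1}tx_{t-1}+\frac1tz_t$.

If $\Lambda_t>0$, the maximizer is $\frac12+\frac{\hat c_{t-1}-c_{t-1}}{2\Lambda_t}$, clipped to $[0,1]$.

### 3.3 Discussion

Like PAI, Algorithm 1 acts only between tasks. It has no tuning parameter and needs neither the horizon nor the distance to a solution. Its weights depend on the trajectory, so it is an initialization rule but not an averaging rule.

## 4 THEORETICAL ANALYSIS

**Assumption 4.1 (Joint Realizability).** *There is a point $w^\star\in\bigcap_tC_t$ with $\|z_0-w^\star\|\le1$.*

All streams below satisfy this assumption. For a general radius $R$, all losses scale by $R^2$.

**Definition 4.2 (Forgetting and Plasticity Costs).** *For $t\ge2$, let $F_t=\frac1{t-1}\sum_{s=1}^{t-1}\ell_s(z_t)$. For a given rule, define*

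$$S_T=\sup\ \mathbb E\sum_{t=2}^T\frac{F_t}t,\qquad P_T=\sup\ \mathbb E\sum_{t=1}^T\ell_t(y_t),\qquad M_T=\sup\ \mathbb E\min_{2\le t\le T}F_t .$$

*The suprema range over streams in all dimensions, and the expectations are over the rule's seed. Let $S=\lim_TS_T$ and $P=\lim_TP_T$.*

Since $\ell_s(z_s)=0$, the quantity $F_t$ is the usual mean loss increase on past tasks. The cost $P$ is also the total squared distance that training must travel. The quantity $M_T$ is the level of forgetting that a stream can sustain throughout the horizon.

The bounds for prescribed weights come from one lemma.

**Lemma 4.3 (Budget Inequality).** *Consider an averaging rule. Suppose that numbers $p_t\ge0$ satisfy $\sum_{t\ge1}p_ta_{t0}\le1$, and $\sum_{t>s}p_ta_{ts}\le p_s$ for all $s\ge1$. Then, on every stream,*

$$\sum_{t\ge1}p_t\sum_{s<t}a_{ts}\|z_t-z_s\|^2\le1 .$$

**Theorem 4.4 (PAI with prescribed weights).**

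*(a) For constant $\beta\in(0,1]$, PAI satisfies*

$$S<\infty,\qquad M_T\le\frac{1+o(1)}{\log T},\qquad P_T\ge\frac{\beta^2}4\Big\lfloor\frac T2\Big\rfloor .$$

*For $\beta=1$ it satisfies $S\le1$.*

*(b) For $\beta_t=b/(t+b)$ with $b>0$, PAI satisfies $S\le1+1/b$ and $P\le1+b$.*

*(c) In both cases, on every infinite stream,*

$$\frac1T\sum_{t=2}^TF_t\to0\qquad\text{and}\qquad\frac1T\sum_{s=1}^T\ell_s(x_T)\to0 .$$

In particular, the slow anchor's mean loss on all tasks seen tends to zero, whatever their order. Rules with short memory behave very differently.

**Proposition 4.5 (Short memory forgets permanently).** *Suppose an averaging rule has $\sup_t\sum_sa_{ts}(t-s)^2<\infty$, as warm-starting and fixed-decay EMA do. For every $\gamma>0$, some linear stream in $\ell^2$ has $\liminf_tF_t\ge1-\gamma$.*

Our first lower bound applies to every initialization rule.

**Theorem 4.6 (Limit of all initialization rules).** *Let $T\ge2$, $\gamma\in(0,1)$ and $1=\rho_1\ge\dots\ge\rho_T>0$. In a sufficiently large finite dimension, there is a distribution on linear streams with the following property. For every initialization rule, with probability at least $1-\gamma$,*

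$$\ell_s(z_t)\ge(1-\gamma)\,\rho_t\Big(1-\frac{\rho_t}{\rho_s}\Big)\qquad\text{for all }1\le s<t\le T.\tag{2}$$

*Consequently, every initialization rule satisfies*

$$M_T\ge\frac{1-O((\log T)^{-1/2})}{\log T},\qquad S\ge1,\qquad\sup\mathbb EF_T\ge\frac14 .$$

*Every initialization rule also satisfies $P\ge1$.*

Thus the minimax value of $M_T$ is $(1+o(1))/\log T$, and PAI attains it for every fixed $\beta>0$. The theorem also explains the weights $1/t$ in $S$. With any weights $\omega_t$ such that $t\omega_t\to\infty$, every rule would have infinite cost.

Our second lower bound shows that prescribed weights cannot approach $S=1$ and $P=1$ together.

**Theorem 4.7 (Exact frontier of averaging rules).** *Fix $\lambda\in(0,1)$. Every averaging rule, including one designed for the horizon $T$, satisfies*

$$\lambda^2S_T+(1-\lambda)^2P_T\ge1-O_\lambda\Big(\frac{\log\log T}{\sqrt{\log T}}\Big).\tag{3}$$

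*Two linear streams in $\mathbb R^T$, independent of the rule, witness this bound. Hence, with $1/\infty=0$, every averaging rule satisfies*

$$\boxed{\ \frac1S+\frac1P\le1\ }$$

*PAI with $\beta_t=b/(t+b)$ attains equality, with $(S,P)=(1+1/b,\,1+b)$.*

The frontier therefore cannot be improved by adding anchors or changing how they are averaged. It can be passed by adapting the weight.

**Theorem 4.8 (Adaptive anchoring attains both limits).** *Algorithm 1 has $P=1$ and $S\le2$. On every stream and for every $n\ge2$,*

$$\sum_{t\ge n}\frac{F_t}t\le\big(1+n^{-1/2}\big)^2 .$$

*In particular, $M_T=(1+o(1))/\log T$. The conclusions of Theorem 4.4(c) also hold.*

**Why the frontier is a hyperbola.** The products $p_ta_{ts}$ in Lemma 4.3 describe at most one unit of flow from late tasks back to the initial model. Flow along short edges controls consecutive endpoints, which bounds $P$. Flow along edges of length comparable to $t$ controls long-range drift, which bounds $S$. The decaying schedule sends a fraction $1/P$ along consecutive edges and the remaining fraction $1/S$ through the running mean. Theorem 4.7 shows that no prescribed routing does better.

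## 5 CONCLUSION

For realizable convex tasks trained by projection, the results give the following picture.

| Rule | Forgetting cost $S$ | Plasticity cost $P$ |
|---|---|---|
| Warm-starting | $\infty$ | $1$ |
| PAI, constant $\beta>0$ | finite ($1$ at $\beta=1$) | $\infty$ |
| PAI, $\beta_t=b/(t+b)$ | $1+1/b$ | $1+b$ |
| Adaptive anchoring | at most $2$ | $1$ |
| Any initialization rule | at least $1$ | at least $1$ |

PAI's running mean already attains the asymptotically optimal level of sustained forgetting. What can be improved is its constant mixing weight. Adapting that weight reduces the plasticity cost from linear in $T$ to its minimum and keeps the optimal asymptotics of $M_T$.

## REFERENCES

Anonymous. PAI: Plasticity-anchored initialization for improved stability-plasticity trade-offs in continual learning. Under review at ICLR, 2027.

J. Ash and R. P. Adams. On warm-starting neural network training. *NeurIPS*, 2020.

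H. H. Bauschke and T. T. Tung. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

P. L. Combettes and L. E. Glaudin. Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods. arXiv:1704.03563, 2017.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.

I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.

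B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73, 1967.

R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and I. Evron. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.

W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.*, 4, 1953.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.

## A ANALYSIS OF ANCHORED INITIALIZATION

### A.1 Setup and the budget inequality

If $y=\sum_sa_sz_s$ is a convex combination, then for every $w$,

$$\sum_sa_s\|z_s-w\|^2=\|y-w\|^2+\sum_sa_s\|z_s-y\|^2.\tag{4}$$

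Projection onto a convex set containing $w^\star$ gives

$$\|z_t-w^\star\|^2\le\|y_t-w^\star\|^2-\|z_t-y_t\|^2.\tag{5}$$

Define

$$D_t=\frac1{t-1}\sum_{s=1}^{t-1}\|z_t-z_s\|^2,\qquad V_n=\frac1n\sum_{s=1}^n\|z_s-x_n\|^2=\frac1{n^2}\sum_{t=2}^n(t-1)D_t.\tag{6}$$

The last equality is the pairwise formula for a variance. Since $z_s\in C_s$, we have $F_t\le D_t$.

*Proof of Lemma 4.3.* Put $\delta_t=1-\|z_t-w^\star\|^2\le1$ and $W_t=\sum_sa_{ts}\|z_t-z_s\|^2$. Apply (4) with $w=w^\star$ and with $w=z_t$, and use (5). This gives

$$W_t\le\delta_t-\sum_sa_{ts}\delta_s .$$

Multiply by $p_t$ and sum over $t\le T$. Since $\delta_0\ge0$,

$$\sum_{t=1}^Tp_tW_t\le\sum_{s=1}^T\delta_s\Big(p_s-\sum_{t=s+1}^Tp_ta_{ts}\Big).$$

The brackets are nonnegative, and their sum is $\sum_{t\le T}p_ta_{t0}\le1$. As $\delta_s\le1$, the right side is at most one. ∎

### A.2 Prescribed weights

*Proof of Theorem 4.4.* Rule (1) has $a_{10}=1$. For $t\ge2$, it has $a_{t0}=0$ and

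$$a_{ts}=\frac{\beta_t}{t-1}+(1-\beta_t)\mathbf 1\{s=t-1\},\qquad1\le s<t.$$

Thus $W_t\ge\beta_tD_t$ for $t\ge2$. By (4), $W_t\ge\|z_t-y_t\|^2=\ell_t(y_t)$ for all $t$.

**Step 1: decaying weight.** Let $\theta=1/(1+b)$ and $p_t=\theta+(1-\theta)/t$. Then $p_1=1$, $p_t(1-\beta_t)=\theta$ and $p_t\beta_t=(1-\theta)/t$. For $s\ge1$,

$$\sum_{t>s}p_ta_{ts}=\theta+(1-\theta)\sum_{t>s}\frac1{t(t-1)}=p_s .$$

Lemma 4.3 therefore gives both

$$(1-\theta)\sum_{t\ge2}\frac{D_t}t\le1\qquad\text{and}\qquad\theta\sum_{t\ge1}\ell_t(y_t)\le1 .$$

This proves (b). The same computation with $\theta=0$ gives $S\le1$ for $\beta=1$. With $\theta=1$ it gives $P\le1$ for warm-starting.

**Step 2: forgetting with constant weight.** Set $p_1=1$. For $t\ge2$, set $p_t=(t-1)q_t$, where

$$q_t=\sum_{k\ge0}\frac{(1-\beta)^k}{(t+k)(t+k-1)}=\frac1{t(t-1)}+(1-\beta)q_{t+1}.$$

Summing this recursion over $t>s$ gives $\beta\sum_{t>s}q_t=1/s-(1-\beta)q_{s+1}$. Hence

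$$\sum_{t>s}p_ta_{ts}=\beta\sum_{t>s}q_t+(1-\beta)sq_{s+1}=\frac1s+(1-\beta)(s-1)q_{s+1}=p_s .$$

The probability weights $\beta(1-\beta)^k$ have mean at most $1/\beta$. Jensen's inequality for $k\mapsto(t+k)^{-2}$ gives $\beta q_t\ge(t+1/\beta)^{-2}$. By Lemma 4.3,

$$\sum_{t\ge2}\frac{t-1}{(t+1/\beta)^2}\,D_t\le1.$$

The coefficients are at least a positive constant times $1/t$, so $S<\infty$. Their sum up to $T$ is $\log T-O_\beta(1)$, which gives the bound on $M_T$.

**Step 3: plasticity with constant weight.** In $\mathbb R$, let $z_0=1$. Take $C_t=\mathbb R$ for $t\le\lceil T/2\rceil$ and $C_t=\{0\}$ afterwards. For each of the last $\lfloor T/2\rfloor$ tasks, $x_{t-1}\ge1/2$ and $z_{t-1}\ge0$. Thus $\ell_t(y_t)\ge\beta^2/4$, which completes (a).

**Step 4: convergence.** In both cases $\sum_tD_t/t<\infty$. Kronecker's lemma gives $\frac1T\sum_{t\le T}D_t\to0$. This average bounds $\frac1T\sum_tF_t$. By (6) it also bounds $V_T$, and $V_T\ge\frac1T\sum_s\ell_s(x_T)$. ∎

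### A.3 Adaptive weights

*Proof of Theorem 4.8.* Write $g_t=\|z_t-y_t\|$ and $\bar c_t=\frac1t\sum_{s=1}^tc_s$. The variance satisfies

$$V_t=\frac{t-1}tV_{t-1}+\frac{t-1}{t^2}\|z_t-x_{t-1}\|^2,$$

so the algorithm maintains $\hat c_t=\bar c_t+V_t$.

**Step 1: the certificates are valid.** We show by induction that $c_t\le1-\|z_t-w^\star\|^2$. For $t=1$ this is (5). If it holds before time $t$, then (4) gives $\hat c_{t-1}\le1-\|x_{t-1}-w^\star\|^2$. A second use of (4) gives $\phi_t(\beta_t)\le1-\|y_t-w^\star\|^2$, and (5) completes the step. In particular, $c_t\le1$.

**Step 2: two progress inequalities.** The quadratic $\phi_t$ has leading coefficient $-\Lambda_t$ and is maximized over $[0,1]$ at $\beta_t$. Therefore

$$\phi_t(\beta_t)\ge\phi_t(\beta)+\Lambda_t(\beta-\beta_t)^2\qquad\text{for all }\beta\in[0,1].$$

Taking $\beta=0$ gives $c_t\ge c_{t-1}+g_t^2$. Hence $\sum_tg_t^2\le1$, that is, $P\le1$.

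Taking $\beta=1$ and using $\Lambda_t(1-\beta_t)^2=\|y_t-x_{t-1}\|^2$ gives

$$c_t-\bar c_{t-1}\ge J_t+g_t^2,\qquad J_t:=V_{t-1}+\|y_t-x_{t-1}\|^2 .$$

Since $(c_t-\bar c_{t-1})/t=\bar c_t-\bar c_{t-1}$, telescoping yields

$$\sum_{t\ge2}\frac{J_t+g_t^2}t\le1.\tag{7}$$

**Step 3: conversion to forgetting.** By (4), $J_t=\frac1{t-1}\sum_{s=1}^{t-1}\|y_t-z_s\|^2$. The triangle inequality gives $\sqrt{D_t}\le\sqrt{J_t}+g_t$. Thus $D_t\le2(J_t+g_t^2)$, and (7) gives $\sum_tD_t/t\le2$. This proves $S\le2$, and Step 4 of Section A.2 applies. By Minkowski's inequality,

$$\Big(\sum_{t\ge n}\frac{D_t}t\Big)^{1/2}\le\Big(\sum_{t\ge n}\frac{J_t}t\Big)^{1/2}+\Big(\sum_{t\ge n}\frac{g_t^2}t\Big)^{1/2}\le1+n^{-1/2}.$$

Taking $n=\lceil\log T\rceil$ gives $M_T\le(1+o(1))/\log T$. Theorem 4.6 supplies the matching lower bounds on $M_T$ and $P$. ∎

### A.4 Finitely many SGD steps

Anonymous (2027) train each task for finitely many SGD steps. The qualitative guarantee carries over to that protocol.

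**Proposition A.1.** *Suppose all per-example losses are convex, $L$-smooth, and minimized at a common $w^\star$ with $\|z_0-w^\star\|\le1$. Run either schedule of Theorem 4.4, replacing each projection by finitely many mini-batch SGD steps of size at most $2/L$. Let $f_s$ be the training loss of task $s$. Then, on every sample path,*

$$\frac1T\sum_{t=2}^T\frac1{t-1}\sum_{s=1}^{t-1}|f_s(z_t)-f_s(z_s)|\to0 .$$

*Proof.* Each step is nonexpansive and fixes $w^\star$, so $\|z_t-w^\star\|\le\|y_t-w^\star\|$. The proof of Lemma 4.3 then holds with $W_t$ replaced by $\sum_sa_{ts}\|z_s-y_t\|^2$. For $t\ge2$, this is at least $\beta_tV_{t-1}$.

In both schedules, $p_t\beta_t$ is at least a positive constant times $1/t$. Hence $\sum_nV_n/(n+1)<\infty$. Substitute (6) and use $\sum_{n\ge t}\frac1{n^2(n+1)}\ge\frac1{4t^2}$ to obtain $\sum_tD_t/t<\infty$.

All endpoints lie in the unit ball around $w^\star$, where each $f_s$ is $L$-Lipschitz. The inner average is therefore at most $L\sqrt{D_t}$. Kronecker's lemma and Cauchy–Schwarz finish the proof. ∎

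## B LOWER BOUNDS

### B.1 A logarithmic clock and streams of lines

Set $\tau_0=\tau_1=0$ and $\tau_t=\sum_{j=1}^{t-1}1/j$. For $t\ge2$ and $n=t-1$, exchanging the order of summation gives

$$\frac1n\sum_{s=1}^n(\tau_t-\tau_s)=1,\qquad\frac1n\sum_{s=1}^n(\tau_t-\tau_s)^2=\frac1n\sum_{i,j=1}^n\frac1{\max(i,j)}\le2.\tag{8}$$

Unit vectors $v_0,v_1,\dots$ define a linear stream by $z_0=v_0$, $C_t=\mathbb Rv_t$ and $w^\star=0$. On this stream, an averaging rule produces $z_t=r_tv_t$, where

$$r_0=1,\qquad r_t=\sum_{s<t}a_{ts}\langle v_t,v_s\rangle r_s,\qquad\ell_s(z_t)=r_t^2\big(1-\langle v_t,v_s\rangle^2\big).\tag{9}$$

*Proof of Proposition 4.5.* Let $B=\sup_t\sum_sa_{ts}(t-s)^2$ and $\kappa>0$. The Gaussian kernel is positive definite, so there are unit vectors in $\ell^2$ with

$$\langle v_t,v_s\rangle=\exp\big(-\kappa(t^{1/3}-s^{1/3})^2\big).$$

For $0\le s<t$,

$$\tfrac13(t-s)t^{-2/3}\le t^{1/3}-s^{1/3}\le(t-s)t^{-2/3}.$$

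The upper estimate and Jensen's inequality give $\sum_sa_{ts}\langle v_t,v_s\rangle\ge\exp(-\kappa Bt^{-4/3})$. By (9) and induction,

$$r_t\ge\exp\Big(-\kappa B\sum_{u=1}^tu^{-4/3}\Big)\ge e^{-4\kappa B}.$$

The lower estimate shows that $\langle v_t,v_s\rangle\to0$ uniformly over $s\le t-t^{5/6}$. Hence $\liminf_tF_t\ge e^{-8\kappa B}$. Take $\kappa$ small. ∎

### B.2 The frontier of averaging rules

*Proof of Theorem 4.7.* Put $\mu=1-\lambda$, $\varepsilon=(\log T)^{-1/2}$ and $t_0=1+\lceil\varepsilon^{-2}\rceil$. Take $T$ large enough that $3\varepsilon<\lambda$ and $t_0\le T$.

**Step 1: a smooth stream and a rough stream.** Split $|u|=\psi_1(u)+\psi_2(u)$, where $\psi_2(u)=\varepsilon(1-e^{-|u|/\varepsilon})$. Define

$$G_1=e^{-(\varepsilon/\lambda)\psi_1},\qquad G_2=e^{-(\varepsilon/\mu)\psi_2},\qquad\text{so that}\qquad G_1(u)^\lambda G_2(u)^\mu=e^{-\varepsilon|u|}.\tag{10}$$

For $i=1,2$, stream $i$ is the stream of lines with $\langle v_t,v_s\rangle=G_i(\tau_t-\tau_s)$ for $0\le s,t\le T$. We check that these vectors exist.

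For stream 1, partial fractions give

$$\psi_1(u)=\frac1\pi\int_{\mathbb R}\frac{1-\cos\omega u}{\omega^2(1+\varepsilon^2\omega^2)}\,d\omega .$$

By the Lévy–Khintchine formula, $\exp(-\int(1-\cos\omega u)\,\nu(d\omega))$ is a characteristic function for every symmetric measure $\nu$ with $\int\min(1,\omega^2)\,d\nu<\infty$. Thus $G_1$ is positive definite.

For stream 2, write $G_2(u)=\sum_{k\ge0}\pi_ke^{-k|u|/\varepsilon}$, where $(\pi_k)$ is the Poisson law of mean $\varepsilon^2/\mu$. Take orthonormal vectors $e_{t,k}$. For $t\ge2$, let $\Delta_t=\tau_t-\tau_{t-1}=1/(t-1)$. Define

$$o_{1,k}=e_{1,k},\qquad o_{t,k}=e^{-k\Delta_t/\varepsilon}\,o_{t-1,k}+\sqrt{1-e^{-2k\Delta_t/\varepsilon}}\;e_{t,k}.$$

Then $v_t=\sum_k\sqrt{\pi_k}\,o_{t,k}$ and $v_0=v_1$ have the required inner products. For $t\ge2$, the component of $v_t$ along the vectors $(e_{t,k})_k$ is orthogonal to all earlier $v_s$. Its squared norm is $1-G_2(2\Delta_t)$. Therefore

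$$\langle y,v_t\rangle^2\le G_2(2\Delta_t)\|y\|^2\qquad\text{for all }y\in\operatorname{span}(v_0,\dots,v_{t-1}).\tag{11}$$

Each stream has $v_0=v_1$, so it spans at most $T$ dimensions.

**Step 2: no rule contracts quickly on both streams.** Let $r_{1,t}$ and $r_{2,t}$ be the positive numbers given by (9) on the two streams. We claim that

$$r_{1,t}^\lambda\,r_{2,t}^\mu\ge e^{-\varepsilon\tau_t}.$$

This holds at $t=0$. Hölder's inequality, (10) and the induction hypothesis give

$$r_{1,t}^\lambda r_{2,t}^\mu\ge\sum_{s<t}a_{ts}\,e^{-\varepsilon(\tau_t-\tau_s)}\,r_{1,s}^\lambda r_{2,s}^\mu\ge e^{-\varepsilon\tau_t}.$$

The weighted AM–GM inequality and $\tau_t\le1+\log t$ now yield

$$\lambda r_{1,t}^2+\mu r_{2,t}^2\ge e^{-2\varepsilon}t^{-2\varepsilon}.\tag{12}$$

**Step 3: the smooth stream causes forgetting.** For $u\ge0$, we have $\max(0,u-\varepsilon)\le\psi_1(u)\le u$. Using $1-e^{-x}\ge x-x^2/2$,

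$$1-G_1(u)^2\ge\frac{2\varepsilon}\lambda(u-\varepsilon)-\frac{2\varepsilon^2}{\lambda^2}u^2 .$$

By (8) and (9), on stream 1,

$$F_t\ge\frac{2\varepsilon}\lambda\Big(1-\frac{3\varepsilon}\lambda\Big)r_{1,t}^2\qquad(t\ge2).\tag{13}$$

**Step 4: the rough stream causes initial loss.** On stream 2, $r_{2,t}=\langle y_t,v_t\rangle$ and $\ell_t(y_t)=\|y_t\|^2-r_{2,t}^2$. By (11),

$$\ell_t(y_t)\ge r_{2,t}^2\Big(\frac1{G_2(2\Delta_t)}-1\Big)\ge r_{2,t}^2\,\frac\varepsilon\mu\,\psi_2(2\Delta_t)\ge r_{2,t}^2\,\frac{2\varepsilon\Delta_t}\mu\Big(1-\frac{\Delta_t}\varepsilon\Big).$$

For $t\ge t_0$ we have $1/t\le\Delta_t\le\varepsilon^2$. Hence

$$\ell_t(y_t)\ge\frac{2\varepsilon}{\mu t}(1-\varepsilon)\,r_{2,t}^2.\tag{14}$$

**Step 5: summation.** Combining (12), (13) and (14),

$$\lambda^2S_T+\mu^2P_T\ge\Big(1-\frac{3\varepsilon}\lambda\Big)e^{-2\varepsilon}\sum_{t=t_0}^T\frac{2\varepsilon}{t^{1+2\varepsilon}}\ge\Big(1-\frac{3\varepsilon}\lambda\Big)e^{-2\varepsilon}\big(t_0^{-2\varepsilon}-T^{-2\varepsilon}\big).$$

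Here $t_0^{-2\varepsilon}\ge1-2\varepsilon\log t_0$ and $T^{-2\varepsilon}=e^{-2\sqrt{\log T}}$. This proves (3).

Theorem 4.6, proved independently below, gives $S,P\ge1$. So $1/S+1/P\le1$ if either cost is infinite. Otherwise, let $T\to\infty$ in (3) with $\lambda=P/(S+P)$. This gives $SP/(S+P)\ge1$, which is the claimed inequality.

Finally, the reciprocals of the two upper bounds in Theorem 4.4(b) sum to one. Neither bound can therefore be strict. ∎

### B.3 The limit of all initialization rules

Each task in this construction reveals one more coordinate of the joint solution. A fresh random subspace in each task masks the remaining coordinates, even from initializations of very large norm.

*Proof of Theorem 4.6.*

**Step 1: construction.** Let $d=T+2m$. Fix orthonormal vectors $e_2,\dots,e_{T+1}$ in $\mathbb R^d$, and let $E$ be their span. Let $Q_t$ be the projection onto $\operatorname{span}(e_{t+1},\dots,e_{T+1})$. With $\rho_{T+1}=0$, set

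$$w^\star=\sum_{j=2}^{T+1}\sqrt{\rho_{j-1}-\rho_j}\;e_j,\qquad h_t=Q_tw^\star .$$

Then $\|w^\star\|=1$, and $\langle h_s,h_t\rangle=\rho_t$ for $s\le t$.

Let $N_1,\dots,N_T$ be independent, uniformly random $m$-dimensional subspaces of $E^\perp$. Put

$$C_t=w^\star+\mathbb Rh_t+N_t .$$

The learner receives $z_0=0$ and the tasks $UC_t$, where $U$ is an independent Haar orthogonal matrix.

Fix the rule's seed, and express all vectors in unrotated coordinates by applying $U^{-1}$. Let $\tilde y_t$ be $y_t$ minus its projection onto $\operatorname{span}(e_2,\dots,e_t)$. Then

$$z_t=(w^\star-h_t)+\Pi_{\mathbb Rh_t}\tilde y_t+\Pi_{N_t}\tilde y_t.\tag{15}$$

Below, $T$ is fixed and $m\to\infty$. All probability estimates are uniform over rules and seeds.

**Step 2: two facts about random rotations.**

(i) Suppose $U$ or $U^{-1}$ is evaluated at finitely many vectors, each chosen as a function of earlier answers. Let $K$ be the subspace on which these answers specify $U$. Conditionally on the answers, $U|_{K^\perp}$ is a uniformly random isometry onto $(UK)^\perp$. This follows from the invariance of Haar measure, one evaluation at a time.

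(ii) Let $a\in E^\perp$ be a fixed unit vector. Let $A\subseteq E^\perp$ be a fixed subspace that contains $a$ and has dimension at most $m+3T$. For a uniformly random $m$-dimensional $N\subseteq E^\perp$,

$$\operatorname{dist}(\Pi_Na,A)^2\ge\tfrac18-o(1)\quad\text{with probability }1-o(1).$$

To see this, write $\Pi_Na=\zeta a+\sqrt{\zeta(1-\zeta)}\,g$. Here $\zeta=\|\Pi_Na\|^2$ has law $\mathrm{Beta}(m/2,m/2)$ and tends to $1/2$. By invariance, $g$ is uniform on the unit sphere of $E^\perp\cap a^\perp$. The orthogonal complement of $A$ in $E^\perp$ has dimension at least $m-3T$, so it carries at least $1/2-o(1)$ of the squared norm of $g$.

**Step 3: future coordinates stay hidden.** For a subspace $K$, define its overlap by $\operatorname{ov}_t(K)=\|Q_t\Pi_K\|$. If $\|f\|\le1$ and $\operatorname{dist}(f,K)\ge c>0$, orthogonalizing $f$ against $K$ gives

$$\operatorname{ov}_t(K+\mathbb Rf)\le\operatorname{ov}_t(K)+\frac{\operatorname{ov}_t(K)+\|Q_tf\|}c.\tag{16}$$

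Define

$$K_t^-=\operatorname{span}(e_2,\dots,e_t,\,y_1,z_1,\dots,y_{t-1},z_{t-1}),\qquad K_t=K_t^-+\mathbb Ry_t,\qquad\eta_t=\operatorname{ov}_t(K_t).$$

These spaces have dimension at most $3T$. We show by induction that $\operatorname{ov}_t(K_t^-)$ and $\eta_t$ tend to zero in probability. The induction starts from $K_1^-=\{0\}$.

*Adding $y_t$.* Condition on all the $N_s$. The run before task $t$ can be generated by evaluating $U^{-1}$ at each of the rule's earlier initializations, and $U$ at $z_s$ and $e_{s+1}$ for $s<t$. These answers specify $U$ on $K_t^-$, and they determine the rule's next initialization.

By (i), if $y_t\notin K_t^-$, its normalized component $g$ orthogonal to $K_t^-$ is conditionally uniform on the unit sphere of $(K_t^-)^\perp$. Thus $\mathbb E\|Q_tg\|^2\le T/(d-3T)$. Since $\eta_t\le\operatorname{ov}_t(K_t^-)+\|Q_tg\|$, we get $\eta_t\to0$ in probability.

*Adding $z_t$.* If $\tilde y_t=0$, then $z_t\in K_t$ and nothing is added. Otherwise, let $v=\tilde y_t/\|\tilde y_t\|\in K_t$. Since $\Pi_Ev=Q_tv$, we have $\|\Pi_{E^\perp}v\|^2\ge1-\eta_t^2$.

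The subspace $N_t$ is independent of $(U,N_1,\dots,N_{t-1})$, which determine $K_t$ and $v$. Apply (ii) to the direction of $\Pi_{E^\perp}v$, first with $A=\Pi_{E^\perp}K_t$ and then with $A=\Pi_{E^\perp}K_t+N_s$ for each $s<t$. With probability tending to one,

$$\operatorname{dist}(\Pi_{N_t}v,\Pi_{E^\perp}K_t)\ge\tfrac13,\qquad\operatorname{dist}(\Pi_{N_t}v,N_s)\ge\tfrac13\quad(s<t).\tag{17}$$

Since $w^\star-h_t\in K_t$, equation (15) shows that adding $z_t$ is the same as adding $f=\Pi_{\mathbb Rh_t}v+\Pi_{N_t}v$. This vector satisfies $\|f\|\le1$, $\|Q_tf\|\le\eta_t$ and $\operatorname{dist}(f,K_t)\ge1/3$. By (16),

$$\operatorname{ov}_t(K_t+\mathbb Rz_t)\le7\eta_t .$$

*Adding $e_{t+1}$.* The projection of $e_{t+1}$ onto $K_t+\mathbb Rz_t$ has norm at most $7\eta_t$. So its distance from that space is at least $1/2$, with probability tending to one. Also $Q_{t+1}e_{t+1}=0$ and $\operatorname{ov}_{t+1}\le\operatorname{ov}_t$. By (16), $\operatorname{ov}_{t+1}(K_{t+1}^-)\le21\eta_t$. This completes the induction.

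**Step 4: losses.** Write $Y=\|\tilde y_t\|$. By (15), the $E$-component of $z_t-w^\star$ is a multiple of $h_t$. Its norm $\xi$ satisfies $\xi+\eta_tY\ge\sqrt{\rho_t}$.

The squared sine of the angle between $h_t$ and $h_s$ is $\sigma=1-\rho_t/\rho_s\le1$. The squared distance to $C_s$ splits over $E$ and $E^\perp$. Using (17) and then Cauchy–Schwarz,

$$\ell_s(z_t)\ge\sigma\xi^2+\frac{Y^2}9\ge\sigma\Big(\xi^2+\frac{Y^2}9\Big)\ge\frac{\sigma\rho_t}{1+9\eta_t^2}.$$

This also holds when $Y=0$. A union bound over the pairs $(s,t)$ proves (2) for large $m$.

**Step 5: consequences.** Taking $\rho_1=\dots=\rho_{T-1}=1$ and $\rho_T=1/2$, and letting $\gamma\to0$, gives $\sup\mathbb EF_T\ge1/4$.

Next, write $\tau=\tau_T$ and take $\rho_t=1-\alpha\tau_t$ with $\alpha=1/(\tau+\sqrt\tau)$. Then $\rho_s\ge\alpha\sqrt\tau$ for all $s\le T$. With $u=\tau_t-\tau_s$,

$$\rho_t\Big(1-\frac{\rho_t}{\rho_s}\Big)=\alpha u-\frac{\alpha^2u^2}{\rho_s}\ge\alpha\Big(u-\frac{u^2}{\sqrt\tau}\Big).$$

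By (8), for every $2\le t\le T$, the mean of the right side over $s<t$ is at least

$$\alpha\Big(1-\frac2{\sqrt\tau}\Big)\ge\frac1\tau\Big(1-\frac3{\sqrt\tau}\Big).$$

Let $\gamma\to0$ and use $\tau=\log T+O(1)$ to obtain the bound on $M_T$. Since $S_T\ge M_T\sum_{t=2}^T1/t$, it follows that $S\ge1$.

Finally, let $C_1=\{z_0\pm e\}$, where $e$ is a unit vector and the sign is chosen uniformly at random. Then $\mathbb E\,\ell_1(y_1)\ge1$, so $P\ge1$. ∎

### B.4 Scope and boundary cases

The results concern training losses of jointly realizable convex tasks. They do not cover nonconvex networks, conflicting tasks or generalization gaps. The exact constants require training by projection; for finitely many SGD steps, we prove only Proposition A.1.

The dimension in Theorems 4.6 and 4.7 grows with $T$, and we have not optimized it. Better bounds may hold in fixed dimension. Theorem 4.7 uses nonnegative weights through Hölder's inequality, and we do not know whether prescribed extrapolation can pass the frontier. For general rules with $P=1$, the asymptotically optimal $M_T$ is settled, but we show only that the best value of $S$ lies in $[1,2]$.
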